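\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\hf}{\widehat{f}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\Cs}{\mathfrak{C}_s}
\newcommand{\MSE}{\mathrm{MSE}_{\mathsf{net}}}
\newcommand{\AMP}{\mathrm{MSE}_{\mathsf{AMP}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A short proof that unrolled denoising networks learn Bayes AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
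\maketitle

\begin{abstract}
Karan, Shah, Chen and Eldar showed that a network obtained by unrolling approximate message passing (AMP), and trained one layer at a time by gradient descent, matches the error of Bayes AMP for compressed sensing with an unknown product prior. Their proof combines state evolution with a general learning theorem for overparametrized networks and a perturbation bound for score functions.

We give a short proof that needs neither of the last two tools. The fundamental theorem of calculus supplies good weights for each layer, an affine recursion shows that gradient descent does as well as these weights, and the errors of successive layers are linked by the fact that the minimum mean squared error is $3$-Lipschitz in the noise variance. The argument treats the last iterate of both online and full-batch gradient descent. It gives polynomial, dimension-free bounds without any measure of the complexity of the denoisers.
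\end{abstract}

\section{Introduction}

Bayes AMP is conjectured to be the best efficient algorithm for recovering a signal with independent entries from noisy Gaussian measurements. Running it requires the prior of the signal. Algorithm unrolling removes this requirement: each iteration becomes a layer, the prior-dependent denoiser in that layer becomes a small neural network, and the networks are fitted to examples. Karan, Shah, Chen and Eldar~\cite{KSCE} gave the first guarantee for this procedure.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Fix a smooth sub-Gaussian product prior and an accuracy $\ve$. Layerwise gradient descent, with $\mathrm{poly}(1/\ve)$ neurons, samples and steps per layer, produces an unrolled network whose error in high dimension is within $O(\ve)$ of that of Bayes AMP at the same fixed depth.
\end{theorem}

\noindent Besides state evolution, their proof uses two substantial results. The learning theorem of Allen-Zhu, Li and Liang~\cite{ALL} trains each layer. It builds weights from the power series of the target and proves generalization by uniform convergence. A score perturbation lemma of Lee, Lu and Tan~\cite{LLT} then compares optimal denoisers at different noise levels. Both tools were made for multivariate problems, while each denoiser here is a function of one real variable. This suggests a question:
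\begin{center}
\emph{Can the training of an unrolled network be analyzed directly, in one dimension?}
\end{center}

\noindent\textbf{A direct argument.} We show that it can, using three observations.
\begin{itemize}
\item Up to a factor of the input, the tangent features of a univariate ReLU network are step functions with Cauchy-distributed jumps. Writing a function as a mixture of steps is the fundamental theorem of calculus.
\item For the squared loss, linearized training is an affine recursion. It splits into population gradient descent and an explicit noise sum, so no uniform convergence bound is needed.
\item State evolution sees a denoiser only through its error. We therefore never compare two denoisers. We compare two minimum errors, and the minimum error has slope at most $3$ in the noise variance.
\end{itemize}
Apart from textbook facts, the proof imports two results: the state evolution theorem of Bayati and Montanari for \emph{fixed} denoisers, on which the definition of Bayes AMP rests, and Burkholder's martingale inequality. Everything about training is proved here. This includes two points left implicit in~\cite{KSCE}: the guarantee concerns the last iterate, whereas~\cite{ALL} bounds an average over iterates, and the trained denoisers change with the dimension.

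Section~\ref{sec:compare} derives the formal statement of~\cite{KSCE} from ours and says how we read its unspecified constants. In one case, an asymmetric prior with frozen biases, matching its iteration count uses a constant that depends on the prior.

\subsection{Related work}

\paragraph{Unrolled AMP.} The architecture goes back to Borgerding, Schniter and Rangan~\cite{BSR}, and layerwise training of neural denoisers appears in~\cite{MMB}. The theorem proved here, and the plan of reducing it to scalar denoising through state evolution, are due to~\cite{KSCE}. We know of no other proof of it. Furudoi, Takahashi and Ochiai~\cite{FTO} train a denoiser for generalized AMP on data generated from state evolution, and match the Bayes algorithm assuming ideal training. State evolution for dimension-dependent denoisers is developed in much greater generality in~\cite{BMN}.

\paragraph{Training wide networks.} Our analysis of one layer specializes known techniques. Counting the neurons that switch during training comes from~\cite{LL,DZPS}; see also~\cite{ALL,JT}. Sampling weights from an infinite-width representation is as in~\cite{JTX}, and univariate networks are studied through their kinks in~\cite{SESS,WTS}. The treatment of the last iterate for least squares follows the approach of Ying and Pontil~\cite{YP}; high-probability bounds appear in~\cite{LSG}. Tangent kernel analyses of multivariate score estimation are given in~\cite{HRX,SSL}.

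\paragraph{Estimation in Gaussian noise.} Guo, Wu, Shamai and Verd\'u~\cite[Proposition~9]{GWSV} compute the derivative of the minimum mean squared error exactly, and our Lemma~\ref{lem:mmse} follows from their formula. We include a direct proof, which borrows their device of adding noise in two stages.

\section{Preliminaries on Bayes AMP and unrolling}

\subsection{Compressed sensing}

We observe $A\in\R^{m\times d}$ and $y=Ax+\varsigma$. The entries of $A$, $x$ and $\varsigma$ are independent, with laws $\N(0,1/m)$, $p$ and $\N(0,\sigma^2)$ respectively. Here $\sigma>0$, the prior $p$ is sub-Gaussian with positive variance, and $m/d\to\delta\in(0,\infty)$. Given denoisers $f_\ell:\R\to\R$, applied entrywise, AMP starts from $x_0=0$, $v_0=y$ and computes
\begin{equation}\label{eq:amp}
r_\ell=A^\top v_\ell+x_\ell,\qquad x_{\ell+1}=f_\ell(r_\ell),\qquad
v_{\ell+1}=y-Ax_{\ell+1}+\tfrac1\delta\langle f_\ell'(r_\ell)\rangle\, v_\ell ,
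\end{equation}
where $\langle\cdot\rangle$ is the average of the entries. Let $X\sim p$ and $Z\sim\N(0,1)$ be independent, and put
\begin{equation}\label{eq:se}
\tau_0^2=\sigma^2+\tfrac1\delta\E X^2,\qquad
E_\ell=\E\big(f_\ell(X+\tau_\ell Z)-X\big)^2,\qquad
\tau_{\ell+1}^2=\sigma^2+\tfrac1\delta E_\ell .
\end{equation}

\begin{lemma}[State evolution {\cite[Theorem~2 and Section~3.3]{BM}}]\label{lem:se}
Let the $f_\ell$ be Lipschitz functions that do not depend on $d$. If $\psi:\R^2\to\R$ satisfies $|\psi(a)-\psi(b)|\le c(1+\|a\|+\|b\|)\|a-b\|$ for some $c$, then for every $\ell$, almost surely,
\[
\frac1d\sum_{i=1}^d\psi\big(r_\ell^{(i)},x^{(i)}\big)\longrightarrow\E\,\psi(X+\tau_\ell Z,X).
\]
\end{lemma}

\noindent The best denoiser at noise level $\tau$ is $F_\tau(u)=\E[X\mid X+\tau Z=u]$. We write $\mmse(\tau^2)$ for its error. \emph{Bayes AMP} takes $f_\ell=F_{\tau_\ell}$ at each step. We mark its parameters with a star, so that $E_\ell^*=\mmse(\tau_\ell^{*2})$.

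\subsection{Unrolling Bayes AMP}\label{sec:train}

\paragraph{Architecture.} As in the theorem of~\cite{KSCE}, the unrolled network is~\eqref{eq:amp} with each denoiser of the form
\begin{equation}\label{eq:net}
\hf(u)=\sum_{j=1}^M a_j\relu(w_ju+b_j).
\end{equation}
All parameters are initialized independently, with $w_j,b_j\sim\N(0,1/M)$ and $a_j\sim\N(0,\ve_a)$. We set $\relu'(z)=\one[z>0]$.

\paragraph{Training.} Layers $\ell=0,\dots,L$ are trained in order. Layer $\ell$ receives $n$ fresh instances $(A,x,y)$. Each is passed through the earlier, frozen layers and yields one input--label pair $(r_\ell^{(1)},x^{(1)})$. We take $T$ gradient steps of size $\eta$ on the squared loss, updating only the $w_j$, and keep the last iterate. Training is either \emph{online}, with one new pair per step, or \emph{full-batch}, with the average loss of all $n$ pairs at every step. Both descriptions occur in~\cite{KSCE}, and we treat both. We also cover the variant in which the $b_j$ are trained along with the $w_j$.

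We write $\MSE(L)$ for $\frac1d\E\|x_{L+1}-x\|^2$, evaluated on a fresh instance with the trained weights held fixed, and $\AMP(L)$ for the same quantity for Bayes AMP.

\section{Provably learning Bayes AMP}

We work under the hypothesis of~\cite{KSCE}.\footnote{It is printed there with $\partial_1p$ and $\tau\ge\sigma^2$. We read these as the score $\partial_1\log p$ and as $\tau^2\ge\sigma^2$, the range of noise levels in~\eqref{eq:se}.}

\begin{assumption}\label{asm}
The prior is centered and $\E e^{tX}\le e^{R^2t^2/2}$ for all $t$. For every $\tau\ge\sigma$, the density $p_\tau$ of $X+\tau Z$ has a $B$-Lipschitz score $(\log p_\tau)'$.
\end{assumption}

\noindent By Tweedie's formula $F_\tau(u)=u+\tau^2(\log p_\tau)'(u)$, the denoiser $F_\tau$ is then $(1+\tau^2B)$-Lipschitz. The value of $B$ will not enter our bounds.

\subsection{Theorem statement and proof preliminaries}

\begin{theorem}\label{thm:main}
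There are absolute constants $C_0,C$ with the following property. Let $p$ satisfy Assumption~\ref{asm} and let $\ve_1,\ve_2,\beta\in(0,1)$. Put $D=1$ if $p$ is symmetric or the biases are trained, and $D=\ve_2^{-8}$ otherwise. With $\Lambda=2+R+\sigma+1/\sigma+1/\delta+\log(T/\beta)$, suppose that
\[
T\ge\frac{\Lambda^CD}{\ve_1^2},\qquad n\ge T,\qquad M\ge T^{24},\qquad
\eta=\frac1{\ve_1M},\qquad \ve_a=\frac{\ve_1}{2\Lambda^{C_0}\sqrt T}.
\]
Then for every $L$ and all sufficiently large $d$, with probability at least $1-(L+1)\beta$ over the initialization and the training data,
\begin{equation}\label{eq:main}
\big|\MSE(L)-\AMP(L)\big|\le(\ve_1+\ve_2)\sum_{k=0}^L(3/\delta)^k .
\end{equation}
\end{theorem}

\paragraph{Moment notation.} We write $\tO(b)$ for a quantity bounded by $\Lambda^cb$, where $c$ is absolute. For a random element $V$ of a Hilbert space, let $\|V\|_q=(\E\|V\|^q)^{1/q}$. We write $V\prec b$ if $\|V\|_q\le(\Lambda q)^cb$ for all $q\ge2$, again with $c$ absolute. By the inequalities of Minkowski and H\"older, such bounds can be added, averaged and multiplied. Burkholder's inequality~\cite{Bur} for Hilbert-valued martingale differences $\xi_t$, followed by Minkowski's, gives
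\begin{equation}\label{eq:burk}
\Big\|\sum_t\xi_t\Big\|_q\le(q-1)\Big\|\Big(\sum_t\|\xi_t\|^2\Big)^{1/2}\Big\|_q\le q\Big(\sum_t\|\xi_t\|_q^2\Big)^{1/2}\qquad(q\ge2).
\end{equation}
In particular, an average of $k$ conditionally i.i.d.\ terms, each $\prec b$, differs from its conditional mean by $\prec b/\sqrt k$. Finally, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\big[\|V\|>10\|V\|_\Lambda\big]\le10^{-\Lambda}\le\frac{\beta}{100\,T}.
\end{equation}
So $V\prec b$ implies $V=\tO(b)$ outside an event of this probability. The same holds for the conditional $L^\Lambda$ norm of $V$ given the initialization, which has the same $\Lambda$-th moment as $V$.

\subsection{Learning a single layer}

We first train one layer on exact Gaussian denoising data.

\begin{lemma}\label{lem:layer}
Let $\sigma^2\le\tau^2\le\sigma^2+(R^2+1)/\delta$. Write $U=X+\tau Z$, $F=F_\tau$ and $\|g\|_U^2=\E_U\, g(U)^2$. Train~\eqref{eq:net} on $n$ independent copies of $(U,X)$, with the parameters of Theorem~\ref{thm:main}. Then $\|\hf-F\|_U^2\le(\ve_1+\ve_2)/2$ with probability at least $1-\beta/2$.
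\end{lemma}

\begin{proof}
We use~\eqref{eq:markov} fewer than $50T$ times, and discard the exceptional events as we go.

Put $s=\sqrt{\ve_a}$. Write the initial values of $(a_j,w_j,b_j)$ as $(s\alpha_j,\omega_j/\sqrt M,\zeta_j/\sqrt M)$, with $\alpha_j,\omega_j,\zeta_j$ standard Gaussian, and let $\theta_j$ be $s\sqrt M$ times the displacement of $w_j$. The network and its gradient $\varphi(u)=\nabla_\theta f(u;0)$ become
\[
f(u;\theta)=\frac1{\sqrt M}\sum_j\alpha_j\relu\big(s(\omega_ju+\zeta_j)+\theta_ju\big),\qquad
\varphi_j(u)=\frac{\alpha_ju}{\sqrt M}\one[\omega_ju+\zeta_j>0].
\]
(If the biases are trained, then $\theta_j\in\R^2$, and $u$ becomes $(u,1)$ in the products $\theta_ju$ and $\alpha_ju$. This matters only in Step~1.) Training is gradient descent on $\frac12(f-X)^2$ from $\theta=0$, with step size
\[
\gamma=2\eta s^2M=\Lambda^{-C_0}T^{-1/2}.
\]
We take $C\ge2C_0+2$, so that $T^{-1}\le s^2\le T^{-1/2}$. The exponents hidden in Steps 1--3 do not depend on $C_0$ or $C$. Note that $X,U,\varphi(U)\prec1$, and that $f(U;0)\prec s\le T^{-1/4}$ because the $\alpha_j$ are centered. Define
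\[
(\Phi\theta)(u)=\varphi(u)^\top\theta,\qquad G=F-f(\cdot\,;0).
\]

\medskip\noindent\textbf{Step 1: good weights exist.} Fix $\lambda\in(0,1]$ and put $S=1+|F(0)|/\lambda^2$. We construct $\theta^*$, depending only on the initialization, with
\begin{equation}\label{eq:comp}
\|\theta^*\|=\tO(S),\qquad \err:=\|\Phi\theta^*-G\|_U=\tO\big(ST^{-1/4}+\sqrt\lambda\big).
\end{equation}
The kink $\kappa_j=-\zeta_j/\omega_j$ has density $1/(\pi(1+\kappa^2))$ and is independent of $\sign\omega_j$. Let $g$ be a Lipschitz function vanishing at $\pm\infty$, with $(1+u^2)g'(u)=\tO(S)$. Set $\chi_j=\pi\sign(\omega_j)(1+\kappa_j^2)g'(\kappa_j)$. Then
\[
\E\big[\chi_j\one[\omega_ju+\zeta_j>0]\big]=\frac12\int_{-\infty}^ug'-\frac12\int_u^\infty g'=g(u).
\]
Take $\theta_j^*=\alpha_j\chi_j/\sqrt M$, so that $\theta^*\prec S$. Given $U$, the quantity $\varphi(U)^\top\theta^*$ is an average of $M$ i.i.d.\ terms with mean $Ug(U)$, and so it differs from $Ug(U)$ by $\prec S/\sqrt M$.

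It remains to choose $g$ with $ug(u)$ close to $F(u)$. Conditioning on $U=u$ reweights $p$ by a decreasing function of $|X-u|$, so $\E[|X-u|^k\mid U=u]\le\E|X-u|^k$. The first three cumulants of this posterior are $F(u)$, $\tau^2F'(u)$ and $\tau^4F''(u)$. Hence $F,F',F''$ are all $\tO(1+|u|^3)$. Choose $1\le\rho=\tO(1)$ with $\Pr[|U|>\rho]\le1/T$, and let $\bar F$ be $F$ with its argument clipped to $[-\rho,\rho]$. By Cauchy--Schwarz, $\|F-\bar F\|_U=\tO(T^{-1/4})$. Now take
\[
g(u)=\frac{\bar F(u)-F(0)}u+\frac{F(0)\,u}{u^2+\lambda^2},
\qquad\text{so that}\qquad
ug(u)=\bar F(u)-\frac{F(0)\lambda^2}{u^2+\lambda^2}.
\]
The first term of $g$ equals $\int_0^1F'(tu)\,dt$ on $[-\rho,\rho]$, and is an $\tO(1)$ multiple of $1/u$ on each side of this interval. The derivative of the second term is at most $|F(0)|/(u^2+\lambda^2)$ in absolute value. Thus $(1+u^2)g'(u)=\tO(S)$. The density of $U$ is at most $1/\sigma$, so $\|ug-\bar F\|_U^2=\tO(\lambda)$. This proves~\eqref{eq:comp}.

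If the biases are trained, drop the second term of $g$ and give $\theta_j^*$ the bias coordinate $2F(0)\alpha_j/\sqrt M$. Each neuron is active with probability $1/2$, so this adds $F(0)$ to the mean, and~\eqref{eq:comp} holds with $S=1$.

\medskip\noindent\textbf{Step 2: linearized training does as well.} Let $H_t$ and $h_t$ be the averages of $\varphi(U)\varphi(U)^\top$ and $(X-f(U;0))\varphi(U)$ over the pairs used at step $t$. Both are $\prec1$. Condition on an initialization for which~\eqref{eq:comp} holds and their conditional $L^\Lambda$ norms are $\tO(1)$. Their means are $H=\Phi^*\Phi$ and $h=\Phi^*G$, and $0\preceq\gamma H\preceq I$ for large $C_0$. Starting from $0$, define
\[
\vartheta_{t+1}=\vartheta_t-\gamma(H_t\vartheta_t-h_t),\qquad
\bar\vartheta_{t+1}=\bar\vartheta_t-\gamma(H\bar\vartheta_t-h).
\]
The second sequence is gradient descent on $J(\theta)=\frac12\|\Phi\theta-G\|_U^2$. Each step lowers $J$ by at least $\frac\gamma2\|\nabla J(\bar\vartheta_t)\|^2$. Together with convexity, this gives $\|\bar\vartheta_{t+1}-\theta^*\|^2\le\|\bar\vartheta_t-\theta^*\|^2-2\gamma\big(J(\bar\vartheta_{t+1})-J(\theta^*)\big)$. Summing,
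\begin{equation}\label{eq:gd}
\|\bar\vartheta_t-\theta^*\|^2+\gamma t\,\|\Phi\bar\vartheta_t-G\|_U^2\le\|\theta^*\|^2+\gamma t\,\err^2 .
\end{equation}
The difference between the two sequences is
\begin{equation}\label{eq:diff}
\vartheta_t-\bar\vartheta_t=\gamma\sum_{k<t}(I-\gamma H)^{t-1-k}\xi_k,\qquad \xi_k=(H-H_k)\vartheta_k-(h-h_k).
\end{equation}
Let $\|\cdot\|_\circ$ denote the conditional $L^\Lambda$ norm in the online case, and the norm of the realized value in the full-batch case. Put $\nu=1+\max_{t\le T}\|\vartheta_t\|_\circ<\infty$. For any fixed linear maps $Q_k$ into a Hilbert space,
\begin{equation}\label{eq:noise}
\Big\|\sum_{k<T}Q_k\xi_k\Big\|_\circ\le\tO(\nu)\Big(\sum_{k<T}\|Q_k\|_{\rm op}^2\Big)^{1/2}.
\end{equation}
In the online case this is~\eqref{eq:burk}: the pair $(H_k,h_k)$ is independent of the past, so the $\xi_k$ are martingale differences with $\|\xi_k\|_\circ=\tO(\nu)$. In the full-batch case $(H_k-H,h_k-h)$ does not depend on $k$ and is $\prec n^{-1/2}$. Hence $\|\xi_k\|=\tO(\nu/\sqrt T)$, and~\eqref{eq:noise} is Cauchy--Schwarz.

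We apply~\eqref{eq:noise} to~\eqref{eq:diff} twice. First, $\|\vartheta_t-\bar\vartheta_t\|_\circ\le\tO(\gamma\sqrt T)\,\nu\le\nu/2$ for large $C_0$. By~\eqref{eq:gd}, it follows that
\[
\nu\le2+2\max_{t\le T}\|\bar\vartheta_t\|=\tO\big(S+\sqrt{\gamma T}\,\err\big).
\]
Second, $\|\gamma\Phi(I-\gamma H)^k\|_{\rm op}^2\le\gamma\max_{z\in[0,1]}z(1-z)^{2k}\le\gamma/(k+1)$, and these bounds sum to $\tO(\gamma)$. Since $\gamma^2T\le1$, we get
\[
\|\Phi(\vartheta_T-\bar\vartheta_T)\|_\circ^2=\tO(\gamma\nu^2)=\tO(\gamma S^2+\err^2).
\]
Combining this with~\eqref{eq:gd} and~\eqref{eq:comp}, and with~\eqref{eq:markov} in the online case,
\begin{equation}\label{eq:linear}
\|\Phi\vartheta_T-G\|_U^2\le\Lambda^{C_0}\,\tO\big(S^2/\sqrt T+\lambda\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the network follows its linearization.} Let $\Delta(u)$ be the supremum of $\|\nabla_\theta f(u;\theta)-\varphi(u)\|$ over the ball $\|\theta\|\le\sqrt T$. Neuron $j$ can change state at input $u$ only if $|\theta_j|\ge s|\Gamma_j|$, where the $\Gamma_j=(\omega_ju+\zeta_j)/\sqrt{1+u^2}$ are i.i.d.\ standard Gaussian. Such a neuron has either $|\Gamma_j|\le M^{-1/3}$ or $|\theta_j|\ge sM^{-1/3}$. The fraction of neurons of the first kind is $\prec M^{-1/3}$. Throughout the ball, the fraction of the second kind is at most $Ts^{-2}M^{-1/3}\le T^{-6}$. By Cauchy--Schwarz,
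\[
\Delta(U)^2\le(1+U^2)\Big(\frac1M\sum_j\alpha_j^4\Big)^{1/2}\Big(\frac1M\sum_j\one\big[|\Gamma_j|\le M^{-1/3}\big]+T^{-6}\Big)^{1/2}\prec T^{-3}.
\]
Integrating along the segment from $0$ to $\theta$ gives
\begin{equation}\label{eq:lin}
\sup_{\|\theta\|\le\sqrt T}\big|f(U;\theta)-f(U;0)-\varphi(U)^\top\theta\big|\le\sqrt T\,\Delta(U)\prec1/T .
\end{equation}
So, throughout the ball, the loss gradient $(f-X)\nabla_\theta f$ of one pair differs from its linearization $(f(U;0)+\varphi^\top\theta-X)\varphi$ by at most
\[
\sqrt T\Delta\,(\|\varphi\|+\Delta)+\big(|f(U;0)-X|+\sqrt T\|\varphi\|\big)\Delta\prec1/T .
\]
By~\eqref{eq:markov}, at every step we have $H_t,h_t=\tO(1)$, and the true gradient on the ball is $H_t\theta-h_t+\tO(1/T)$. For large $C_0$ we have $\|I-\gamma H_t\|_{\rm op}\le1$. While the true iterate $\theta^{[t]}$ is in the ball, it therefore satisfies
\[
\|\theta^{[t+1]}\|\le\|\theta^{[t]}\|+\tO(\gamma),\qquad
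\|\theta^{[t+1]}-\vartheta_{t+1}\|\le\|\theta^{[t]}-\vartheta_t\|+\tO(\gamma/T).
\]
For large $C_0$ we have $\tO(\gamma T)\le\sqrt T$, so it never leaves the ball, and $\|\theta^{[T]}-\vartheta_T\|=\tO(\gamma)$.

\medskip
Now fix $C_0$. Since $\|\Phi\|_{\rm op}^2=\|H\|_{\rm op}=\tO(1)$, the last bound, \eqref{eq:linear} and~\eqref{eq:lin} give
\[
\|\hf-F\|_U^2\le\Lambda^{C_1}\big(S^2/\sqrt T+\lambda\big)
\]
for an absolute constant $C_1$. Take $\lambda=\ve_2/(2\Lambda^{C_1})$. A symmetric prior has $F(0)=0$, so $S^2=\tO(\sqrt D)$ in every case. The first term is then at most $\ve_1/2$ once $C$ is large.
\end{proof}

\subsection{Stability of the optimal error}

\begin{lemma}\label{lem:mmse}
The function $\mmse$ is $3$-Lipschitz on $[\sigma^2,\infty)$.
\end{lemma}

\begin{proof}
Let $U=X+\tau Z$ and $U'=U+\sqrt t\,Z'$, where $Z'$ is an independent standard Gaussian. The residual $X-F_\tau(U)$ is orthogonal to every square-integrable function of $(U,U')$. Hence
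\[
0\le\mmse(\tau^2+t)-\mmse(\tau^2)=\min_g\E\big(F_\tau(U)-g(U')\big)^2\le\E\big(F_\tau(U)-F_\tau(U')\big)^2 .
\]
The right side is at most $(1+\tau^2B)^2t$, so $\mmse$ is locally Lipschitz. Dividing by $t$ and using dominated convergence, its derivative lies in $[0,\E F_\tau'(U)^2]$ wherever it exists. Finally,
\[
F_\tau'(U)=\Var(X\mid U)/\tau^2=\Var(Z\mid U)\le\E[Z^2\mid U],
\]
so $\E F_\tau'(U)^2\le\E Z^4=3$.
\end{proof}

\subsection{Putting the layers together}

Define \emph{scalar training} to be the procedure of Section~\ref{sec:train} with one change: layer $\ell$ is trained on $n$ independent copies of $(X+\tau_\ell Z,X)$, where $\tau_\ell$ is computed by~\eqref{eq:se} from the layers already trained. Its errors $E_\ell$ are random variables. The number of training pairs does not grow with $d$, so a continuity argument connects scalar training to real training.

\begin{lemma}\label{lem:limit}
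Let $d\to\infty$ with $L$ and the training parameters fixed. Then $\MSE(L)$ converges in law to the error $E_L$ of scalar training, and $\AMP(L)\to E_L^*$.
\end{lemma}

\begin{proof}
If the denoisers have bounded Lipschitz constants and bounded values at $0$, the norms of the iterates in~\eqref{eq:amp} are at most $\sqrt d$ times a fixed polynomial in $\|A\|_{\rm op}$, $\|x\|/\sqrt d$ and $\|\varsigma\|/\sqrt d$. Every moment of this polynomial is bounded in $d$. So if $\frac1d\|x_{L+1}-x\|^2$ converges in probability, it converges in mean. The claim about Bayes AMP now follows from Lemma~\ref{lem:se}.

\emph{AMP is continuous in the weights.} Consider deterministic networks $f_{\ell,d}$ of the form~\eqref{eq:net} whose weights converge to those of $f_\ell$. Run AMP with both families on the same instance. We show by induction that the two values of $(x_\ell,v_\ell)$ differ by $o(\sqrt d)$ in probability. If this holds at $\ell$, it holds for $r_\ell$ too. Both versions of $(r_\ell,x)$ then have the limiting empirical law of Lemma~\ref{lem:se}. The claim for $x_{\ell+1}$ follows from
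\[
|f_{\ell,d}(u')-f_\ell(u)|\le O(1)|u'-u|+o(1)(1+|u|).
\]
The derivatives $f_{\ell,d}'$ are uniformly bounded and converge to $f_\ell'$ locally uniformly away from finitely many points, and $X+\tau_\ell Z$ has no atoms. Both averages $\langle\cdot\rangle$ in~\eqref{eq:amp} therefore tend to $\E f_\ell'(X+\tau_\ell Z)$, which gives the claim for $v_{\ell+1}$. Consequently the mean squared error of the $d$-dependent network tends to the $E_L$ of the limiting one. By exchangeability of the coordinates, its pair $(r_\ell^{(1)},x^{(1)})$ tends in law to $(X+\tau_\ell Z,X)$.

\emph{Training is almost surely continuous.} Fix the $n$ pairs given to a layer. For each of the finitely many on/off histories of the neurons, every preactivation met in training is a polynomial in the initial values $(a,w,b)$. It is not the zero polynomial, since at $a=0$ no weight moves and it equals $w_ju+b_j$. So almost surely no preactivation vanishes. The history is then locally constant, and the trained weights are continuous in the pairs and the initialization.

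Now induct on the layers. Suppose the weights of the layers before $\ell$ converge jointly in law to those of scalar training. By Skorokhod's theorem we may assume they converge almost surely. Conditionally on them, the $n$ independent pairs for layer $\ell$ converge in law by the first continuity statement, and its trained weights converge in law by the second. After layer $L$, one more use of the first statement proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider scalar training, and put $\ve=(\ve_1+\ve_2)/2<1$. Suppose $\tau_\ell$ is in the range of Lemma~\ref{lem:layer}, as $\tau_0$ is. With conditional probability at least $1-\beta/2$,
\[
E_\ell-\mmse(\tau_\ell^2)=\|\hf_\ell-F_{\tau_\ell}\|_U^2\in[0,\ve].
\]
In that case $E_\ell\le R^2+1$, so $\tau_{\ell+1}$ is in the range as well. Thus, with probability at least $1-(L+1)\beta/2$, the display holds for all $\ell\le L$. On this event $|E_0-E_0^*|\le\ve$, and Lemma~\ref{lem:mmse} gives
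\[
|E_\ell-E_\ell^*|\le\ve+3\,|\tau_\ell^2-\tau_\ell^{*2}|=\ve+\frac3\delta\,|E_{\ell-1}-E_{\ell-1}^*|\qquad(1\le\ell\le L).
\]
So $|E_L-E_L^*|$ is at most half the right side of~\eqref{eq:main}. Lemma~\ref{lem:limit} and the portmanteau theorem finish the proof.
\end{proof}

\subsection{Comparison with the bound in terms of denoiser complexity}\label{sec:compare}

We now recover the form of~\cite[Theorem~2]{KSCE}. Up to an absolute factor, its complexity parameter $\Cs$ is
\[
\sum_{i\ge0}(i+1)^{1.75}\,|c_i|\,\big(R\log^{3/2}(1/\ve_2)\big)^i ,
\]
maximized over the Bayes denoisers, where the $c_i$ are the Taylor coefficients at $0$. We take $\Cs\ge1$. That theorem assumes $0<\ve_1<1/\Cs$. It uses $T=\tTheta(\Cs^2/\ve_1^2)$ steps of size $\tTheta(1/(\ve_1M))$, a total of $\mathrm{poly}(L\Cs,1/\ve_1)$ samples, and a width polynomial in $1/\ve_1$ and in a second complexity that dominates $\Cs$. It leaves the choice of $\ve_a$ open. Its conclusion is that, with high probability,
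\begin{equation}\label{eq:orig}
\MSE(L)\lesssim\AMP(L)+K^{L+1}(\ve_1+\ve_2)+o_d(1),\qquad K=\frac{R^2B^2}{\delta\sigma^7}.
\end{equation}
We read the asymptotic notation with the model $(p,R,\sigma,\delta)$ fixed, and say below where this is used.

\paragraph{Steps, samples and width.} If $p$ is symmetric or the biases are trained, then $D=1$. Theorem~\ref{thm:main} then admits $T=\tTheta(\Cs^2/\ve_1^2)$, with $(L+1)T$ samples and width $T^{24}$. In fact $\tO(1/\ve_1^2)$ steps suffice, and the hidden factors are polynomial in $R,\sigma,1/\sigma,1/\delta$.

Suppose instead that $p$ is asymmetric and the biases are frozen. The first Bayes denoiser is $\tau_0^2\Psi'/\Psi$, where $\Psi(z)=\E\exp((zX-X^2/2)/\tau_0^2)$ is entire and $|\Psi(z)|\le e^{|z|^2/(2\tau_0^2)}$. If $\Psi$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic. The measure $e^{-x^2/(2\tau_0^2)}p(dx)$ would then be a multiple of a Gaussian, so $p$ would be a centered Gaussian, which is symmetric. The denoiser therefore has a pole, and its Taylor series has a finite radius of convergence $\varrho$. The hypothesis $0<\ve_1<1/\Cs$ requires $\Cs<\infty$, and this forces $\ve_2\ge\exp(-(\varrho/R)^{2/3})$. So whenever the original theorem applies, $D$ is bounded by a constant of the model, and the same choices of $T$, $n$ and $M$ are admissible.

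This is the only case in which the constant in $T$ depends on more of $p$ than $R$. The reason is that, with frozen biases, training cannot change $\hf(0)$. The theorem of~\cite{ALL} does not face this difficulty, because it assumes a constant input coordinate, whose weights act as trained biases.

\paragraph{The error term.} If $K\ge\max(2,3/\delta)$, then $\sum_{k\le L}(3/\delta)^k\le K^{L+1}$, so~\eqref{eq:main} gives~\eqref{eq:orig} with implied constant $1$. This condition can always be met by enlarging the upper bound $B$. Under the normalization $\E X^2=1$ of~\cite{KSCE}, it is automatic for $\sigma\le3/4$ and $\delta\le3/2$. Indeed $R\ge1$, and $B$ is at least the Fisher information of $p_\sigma$, which is at least $1/(1+\sigma^2)$.

For smaller $K$, inequality~\eqref{eq:orig} still holds with a constant of the model, because our proof gives $E_L\le R^2+1$ while $E_L^*\ge\mmse(\sigma^2)>0$. In that range~\eqref{eq:main} is the informative bound. For $K<1$, the error term in~\eqref{eq:orig} would vanish as $L\to\infty$ with the training time per layer fixed.

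\section{Outlook}

The guarantee for unrolled AMP needs only two derivatives of the Bayes denoiser and one Lipschitz bound on its error. In particular, Theorem~\ref{thm:main} gives polynomial bounds at every accuracy. By the argument of Section~\ref{sec:compare}, the power series complexity is infinite for every non-Gaussian prior once $\ve_2$ is small.

We have not optimized the exponents $24$ and $8$. Like~\cite{KSCE}, we give no rate in $d$, and we use a product prior and a new sensing matrix for each training example. A quantitative form of Lemma~\ref{lem:limit} would supply a rate. A version of that lemma in which all examples share one matrix would bring the theorem closer to the way these networks are trained in practice.

\begin{thebibliography}{99}\small

\bibitem{ALL} Z. Allen-Zhu, Y. Li and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. \emph{NeurIPS}, 2019. arXiv:1811.04918.

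\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1001.3448.

\bibitem{BMN} R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference} 9, 2020. arXiv:1708.03950.

\bibitem{BSR} M. Borgerding, P. Schniter and S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. \emph{IEEE Trans. Signal Process.} 65, 2017. arXiv:1612.01183.

\bibitem{Bur} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158:75--94, 1988.

\bibitem{DZPS} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem{FTO} T. Furudoi, T. Takahashi and H. Ochiai. State-evolution-based score matching for generalized approximate message passing. arXiv:2606.29224, 2026.

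\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1004.3332.

\bibitem{HRX} Y. Han, M. Razaviyayn and R. Xu. Neural network-based score estimation in diffusion models: optimization and generalization. \emph{ICLR}, 2024.

\bibitem{JT} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

\bibitem{JTX} Z. Ji, M. Telgarsky and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. \emph{ICLR}, 2020. arXiv:1910.06956.

\bibitem{KSCE} A. Karan, K. Shah, S. Chen and Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. arXiv:2409.12947, 2024.

\bibitem{LLT} H. Lee, J. Lu and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.

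\bibitem{LSG} Y. Lei, L. Shi and Z.-C. Guo. Convergence of unregularized online learning algorithms. \emph{J. Mach. Learn. Res.} 18(171):1--33, 2018.

\bibitem{LL} Y. Li and Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. \emph{NeurIPS}, 2018.

\bibitem{MMB} C. Metzler, A. Mousavi and R. Baraniuk. Learned D-AMP: principled neural network based compressive image recovery. \emph{NeurIPS}, 2017.

\bibitem{SESS} P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? \emph{COLT}, 2019.

\bibitem{SSL} S. Strasman, S. Surendran and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.

\bibitem{WTS} F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. \emph{NeurIPS}, 2019.

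\bibitem{YP} Y. Ying and M. Pontil. Online gradient descent learning algorithms. \emph{Found. Comput. Math.} 8, 2008.

\end{thebibliography}
\end{document}
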